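# Minimax rates for generalized varying coefficient models with a calibrated index

Claude

*Autonomous unpublished manuscript*

**Abstract** We study pointwise estimation in generalized varying coefficient models whose scalar index is error prone. The index is an unknown function of $q$ ancillary variables and is observed with additive error. Nonparametric regression on a generated covariate is a special case. The index and the coefficients have Hölder smoothness $s>0$ and $t\ge1$. The design density is bounded away from zero and infinity, and the index density is bounded below next to the target point. For $t\le2$, we prove that the minimax rate is $n^{-t/(2t+1)}+n^{-st/(2s+q)}$ up to logarithmic factors, so the first-stage rate enters raised to the power $t$. The same rate holds for every $t\ge1$ when the errors are normal with known variance. If the errors are only known to have conditional mean zero, a third term appears, for which we give matching bounds under a known uniform design. When neither the design nor the error law is known, the oracle rate is attainable if $q/s<\min(2t-1,\,4+2/t)$ and unattainable if this inequality is reversed.

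**Keywords** Ancillary variables · Generated covariates · Grouping estimator · Measurement errors · Minimax lower bound · Percolation · Varying coefficient models

## 1 Introduction

Ancillary variables offer a way to remove measurement error without validation data. Suppose that a covariate is an unknown function $\xi(V)$ of observed variables $V$, and that only $\eta=\xi(V)+e$ is recorded. One can then calibrate the covariate by smoothing $\eta$ against $V$. Zhou and Liang (2009) developed this idea for varying coefficient partially linear models, and Zhang, Feng, Xu and Liang (2017) extended it to a general link. In both papers the calibrated covariate enters linearly, and the index of the varying coefficients is free of error. The nonparametric component then retains its usual rate of convergence.

Much less is known when the index itself must be calibrated. Without ancillary information, normal errors make the optimal rate logarithmic (Fan and Truong 1993). With ancillary information, the problem becomes nonparametric regression on a generated covariate. Sperlich (2009) and Mammen, Rothe and Schienle (2012) analyzed the plug-in smoother. The latter gave a stochastic expansion in which a local average of the first-stage error enters linearly. Hahn and Ridder (2013), Escanciano, Jacho-Chávez and Lewbel (2014) and Lee (2018) studied averages and other functionals of such smoothers. These papers concern particular estimators. We know of no minimax lower bound that accounts for the first stage.

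For finite-dimensional parameters, the effect of a first stage can be reduced by higher-order influence functions (Robins et al. 2008) or higher-order orthogonal moments (Mackey, Syrgkanis and Zadik 2018; Bonhomme, Jochmans and Weidner 2024). Those methods differentiate a known moment function. In our problem the function of the first stage is the unknown target and has limited smoothness.

In this article, we determine how much is lost by calibrating the index. Let $V$ have dimension $q$, and let $\xi$ and the coefficient functions have smoothness $s>0$ and $t\ge1$. Three exponents govern pointwise estimation:

$$
w_1=\frac{t}{2t+1},\qquad w_2=\frac{st}{2s+q},\qquad w_3=\Big(1+\frac{q}{4s}+\frac1{2t}\Big)^{-1}. \tag{1}
$$

The first is the oracle exponent, available when $\xi$ is known. The second is $t$ times the exponent for estimating $\xi$. The third is the cost of not knowing the error variance. Under the conditions of Sect. 2.1, we prove the following, up to logarithmic factors.

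- For $1\le t\le2$, the minimax rate is $n^{-\min(w_1,w_2)}$, with unknown design and unknown error law. The same holds for every $t\ge1$ with normal errors of known variance.
- For a known uniform design and errors restricted only by a conditional mean and a tail bound, the minimax rate is $n^{-\min(w_1,w_2,w_3)}$.
- With unknown design and unknown error law, the boundary of the oracle region is $q/s=\min(2t-1,\,4+2/t)$.

Our estimator uses the calibrated values only to form groups, and returns to the raw measurements within each group. It is a local, split-sample version of the grouping method of Wald (1940).

The main difficulty lies in the lower bound for $w_2$. The response carries its own information about the index. Moreover, if the design has no gaps, perturbations of $\xi$ on neighboring cubes must overlap, so the least favorable mixture is not a product. We decompose it into small independent clusters. We then show that no cluster can detect the phase of a rapidly oscillating coefficient function. Related decompositions appear in van den Berg and Maes (1994) and Polyanskiy and Wu (2020). Hiding oscillations under Gaussian smoothing is familiar from deconvolution, and from Lepski, Nemirovski and Spokoiny (1999).

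The paper is arranged as follows. Section 2 presents the model, the estimators and their rates. Section 3 gives the lower bounds and states what remains open. All proofs are in the Appendix.

## 2 Estimation of the coefficient functions

Let $V\in[0,1]^q$ and $X\in\mathbb R^p$ be covariates, with $X_1\equiv1$, and let $Y$ be the response. We observe $n$ independent copies of $(Y,\eta,V,X)$ satisfying

$$
g\{E(Y\mid V,X)\}=\alpha\{\xi(V)\}^TX, \tag{2}
$$

$$
\eta=\xi(V)+e,\qquad E(e\mid V,X)=0. \tag{3}
$$

The link $g$ is known, and we write $G=g^{-1}$. The functions $\xi:[0,1]^q\to\mathbb R$ and $\alpha:\mathbb R\to\mathbb R^p$ are unknown. The error $e$ may be heteroscedastic and correlated with $Y$. The target is $\alpha(x)$ at a fixed point $x$. Taking $p=1$ and the identity link gives the generated-covariate regression $E(Y\mid V)=\alpha\{\xi(V)\}$.

### 2.1 Covariate calibration

Write $\|\cdot\|_r$ for the Hölder norm of order $r$. It bounds the derivatives of order less than $r$, and the Hölder constant with exponent $r-\lceil r\rceil+1$ of the derivatives of order $\lceil r\rceil-1$. Put $\ell=\lceil t\rceil-1$, $L=\log n$ and $z=\xi-x$. We impose the following conditions, with a constant $C_0$.

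- (C1) The density $f_V$ lies between $1/C_0$ and $C_0$. Also $|X|\le C_0$, and the eigenvalues of $E(XX^T\mid V)$ are at least $1/C_0$.
- (C2) $G$ is infinitely differentiable on $\mathbb R$, and $G'>0$.
- (C3) $\|\xi\|_s\le C_0$ and $\|\alpha\|_t\le C_0$, where $s>0$ and $t\ge1$.
- (C4) $P\{\xi(V)\in I\}\ge|I|/C_0$ for every interval $I\subset[x,x+1/C_0]$.
- (C5) $E\{\exp(|e|/C_0)\mid V,X\}\le C_0$ and $E(Y^2\mid V,X)\le C_0$.

Condition (C1) requires no smoothness of the design. Condition (C2) covers the identity, log, logit and probit links. Condition (C4) is one-sided, so $x$ may be an end point of the range of $\xi$.

Let $\mathcal P$ be the class of laws satisfying (2), (3) and (C1)–(C5). We also use two subclasses.

- In $\mathcal P(\nu)$, the moments $E(e^j\mid V,X)$ equal known constants $\nu_j$ for $2\le j\le\ell$. This is no restriction when $t\le2$.
- In $\mathcal P(\Lambda)$, the law $\Lambda$ of $(V,X)$ is known.

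We call $r_n$ an *upper rate* on a class if some estimator satisfies $\hat\alpha(x)-\alpha(x)=O_P(r_n)$ uniformly on the class. We call it a *lower rate* if, for some $c>0$,

$$
\liminf_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_P\ P\{|\hat\alpha(x)-\alpha(x)|\ge cr_n\}\ge1/4 .
$$

The class has *minimax exponent* $w$ if, for some $C$, $n^{-w}L^{C}$ is an upper rate and $n^{-w}L^{-C}$ is a lower rate.

Split the sample into parts $\mathcal D_0,\mathcal D_1,\dots,\mathcal D_\ell,\mathcal D_*$, each of size $n'=\lfloor n/(\ell+2)\rfloor$. A *local fit* on a cube is a least squares fit by a polynomial of degree less than $s$. We use a basis that is orthonormal for the uniform law on the cube. The fit is set to zero if the empirical Gram matrix has an eigenvalue below $C_0^{-2}/2$.

Partition $[0,1]^q$ into equal cubes with side of order $(L/n)^{1/(2s+q)}$. Let $\hat\xi$ be the local fit of $\eta$ on each cube, computed from $\mathcal D_0$. The following fact is standard.

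**Proposition 1** *There is a constant $C$ such that, with $\delta_n=C(L/n)^{s/(2s+q)}$, we have $P(\|\hat\xi-\xi\|_\infty\le\delta_n)\to1$ uniformly on $\mathcal P$.*

### 2.2 Grouped estimating equations

Let $h$ be a bandwidth and $\gamma$ a small constant, with $\gamma h\ge\delta_n$. For $l=0,\dots,\ell$, define

$$
x_l=x+(l+1)h,\qquad S_l=\{v:|\hat\xi(v)-x_l|\le2\gamma h\}.
$$

For $a=(a_0,\dots,a_\ell)$ in the box $\mathcal A=[-C_0,C_0]^{p(\ell+1)}$, put $P_a(y)=\sum_{j=0}^\ell a_j(y-x)^j$. Let $c_j(a,X)$ be the coefficient of $(y-x)^j$ in the Taylor expansion of $G\{P_a(y)^TX\}$ at $x$. Treating $\hat\xi$ as fixed, define

$$
\Psi_l(a)=E\Big[X\Big\{Y-\sum_{j=0}^\ell c_j(a,X)z(V)^j\Big\}\,\Big|\,V\in S_l\Big]. \tag{4}
$$

These functions involve the true index and not its estimate.

Let $\langle\cdot\rangle_l$ denote the average over the observations of $\mathcal D_*$ with $V_i\in S_l$, taken to be zero if there are none. Section 2.3 constructs estimators $T_{jl}[W]$ of $E\{W(X)z(V)^j\mid V\in S_l\}$ that are linear in the bounded function $W$. We always take $T_{0l}[W]=\langle W(X)\rangle_l$. Set

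$$
\hat\Psi_l(a)=\langle XY\rangle_l-\sum_{j=0}^\ell T_{jl}[Xc_j(a,X)],\qquad 
\hat a\in\arg\min_{a\in\mathcal A}\max_l|\hat\Psi_l(a)|. \tag{5}
$$

The estimator is $\hat\alpha(x)=\hat a_0$.

### 2.3 Estimation of the powers of the index

We give three constructions of $T_{jl}$ for $1\le j\le\ell$.

*Method A: no further information.* Let $N_0=\lceil L^2\rceil$. Partition $[0,1]^q$ into $k\asymp n/L^2$ equal cubes, with $n'/(C_0k)\ge2N_0$. On each cube, let $\tilde z_d$ be the local fit of $\eta-x$ to the first $N_0$ points of $\mathcal D_d$ in that cube, or zero if there are fewer. Define

$$
T_{jl}[W]=\Big\langle W(X)\Big\{j(\eta-x)\prod_{d=1}^{j-1}\tilde z_d(V)-(j-1)\prod_{d=1}^{j}\tilde z_d(V)\Big\}\Big\rangle_l .
$$

This use of independent undersmoothed fits follows Newey and Robins (2018).

*Method B: known error moments.* Put $\nu_0=1$ and $\nu_1=0$. Let $A_j(y)$ be the coefficient of $\omega^j/j!$ in the power series $e^{\omega y}/\sum_{i\le\ell}\nu_i\omega^i/i!$. These are the usual corrected polynomials (see Stefanski 1989 for the normal case). They satisfy $E\{A_j(\eta-x)\mid V,X\}=z(V)^j$. Define $T_{jl}[W]=\langle W(X)A_j(\eta-x)\rangle_l$.

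*Method C: known design.* Let $k=\max\{n,(n^2h)^{q/(4s+q)}\}$. Take three partitions of $[0,1]^q$ into

$$
k_0\asymp n,\qquad k_1\asymp\sqrt{nk},\qquad k_2\asymp k
$$

equal cubes. For $\kappa=0,1,2$, let $\Pi_\kappa(v,v')$ be the kernel of the $L^2(dv)$ projection onto piecewise polynomials of degree less than $s$ on partition $\kappa$. The projection $\zeta_\kappa=\Pi_\kappa z$ has the independent unbiased estimators

$$
\tilde\zeta_{\kappa,d}(v)=\frac1{n'}\sum_{i\in\mathcal D_d}\Pi_\kappa(v,V_i)\frac{\eta_i-x}{f_V(V_i)},\qquad d=1,\dots,\ell .
$$

We approximate $z^j$ by

$$
\begin{aligned}
Q_j={}&\zeta_0^j+j\zeta_0^{j-1}(z-\zeta_0)+\tbinom j2\zeta_0^{j-2}(\zeta_2-\zeta_0)(2z-\zeta_2-\zeta_0)\\
&+\tbinom j3\zeta_0^{j-3}(\zeta_1-\zeta_0)^2(3z-2\zeta_1-\zeta_0).
\end{aligned} \tag{6}
$$

Each monomial of $Q_j$ contains $z$ at most once. In each monomial, replace every factor $\zeta_\kappa$ by $\tilde\zeta_{\kappa,d}$, using a different $d$ for each factor. Then multiply by $W(X)1(V\in S_l)$.

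If the monomial does not contain $z$, integrate it against $\Lambda$. If it does, replace $z$ by $\eta-x$ and average over $\mathcal D_*$. Add the results and divide by $\Lambda(V\in S_l)$ to obtain $T_{jl}[W]$. Using several resolutions for a cubic functional is an idea of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

*Bandwidth selection.* For Methods A and B, take $h=\max\{n^{-1/(2t+1)},\delta_n/\gamma\}$. For Method C, take the larger of this value and $n^{-w_3/t}$.

**Theorem 1** *Assume (C1)–(C5), and let $\gamma$ be a sufficiently small constant. The estimator (5) attains the following upper rates:*

- *(a) $n^{-w_1}+(L/n)^{w_2}+(L^2/n)^{2s/q}$ on $\mathcal P$, with Method A;*
- *(b) $n^{-w_1}+(L/n)^{w_2}$ on $\mathcal P(\nu)$, with Method B;*
- *(c) $n^{-w_1}+(L/n)^{w_2}+n^{-w_3}$ on $\mathcal P(\Lambda)$, with Method C.*

*Remark 1* The proof of (b) uses only the sup-norm error of $\hat\xi$. Any independent first stage with a known error bound $\delta\to0$ therefore gives the rate $n^{-w_1}+\delta^t$. Plug-in smoothing has no such guarantee for $t>1$. For instance, the first stage $\hat\xi=\xi+\delta$ makes it estimate $\alpha(x-\delta)$.

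## 3 Minimax lower bounds

Let $\Lambda_0$ be a design satisfying (C1) in which $V$ is uniform and $X$ is independent of $V$. Throughout this section, $C_0$ is at least a constant depending only on $s,t,q,G,x$ and $\Lambda_0$.

### 3.1 The cost of calibration

Let $\mathcal P_N$ be the subclass of $\mathcal P(\Lambda_0)$ in which $e$ is standard normal and independent of $(Y,V,X)$. The conditional law of $Y$ may be specified in either of two ways: normal with unit variance, or supported on $\{G(0)\pm1/2\}$. For the logit and probit links, the second choice is binary regression.

**Theorem 2** *For all $s>0$, $t\ge1$ and $q\ge1$, the sequence $n^{-w_1}+n^{-w_2}L^{-4t}$ is a lower rate on $\mathcal P_N$.*

*Remark 2* The class $\mathcal P_N$ satisfies the independent-error assumption of Zhang et al. (2017), and the design and both error laws are known. In the laws used in the proof, $x$ lies in the middle of the range of $\xi$. The loss is thus caused by calibration alone.

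### 3.2 The cost of unknown error moments

Fluctuations of $\xi$ that are too fine to be estimated can be mistaken for measurement error. Through the curvature of $\alpha$, they also shift the regression function. This produces the third exponent.

**Theorem 3** *If $w_3<\min(w_1,w_2)$, then $n^{-w_3}$ is a lower rate on $\mathcal P(\Lambda_0)$.*

*Remark 3* The hypothesis holds exactly when $q/s>4+2/t$ and $(4-t)q/s<4t-6$. This requires $t>(5+\sqrt{41})/4\approx2.85$.

The proof uses heteroscedastic errors that are correlated with $Y$. If $t\ge2s$, the point $x$ can be kept in the middle of the range of $\xi$. If $t<2s$, our construction places it near an end of the range, as (C4) permits.

The exponent $w_3$ has the same form as that of Kennedy et al. (2024) for heterogeneous treatment effects. The argument through connected components of the design resembles that of Shen et al. (2020).

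### 3.3 Optimal rates

Comparing the exponents in Theorems 1–3 gives the following result.

**Corollary 1** *Assume (C1)–(C5), with $C_0$ sufficiently large.*

- *(i) Every class between $\mathcal P_N$ and $\mathcal P(\nu)$, where $\nu$ denotes the standard normal moments, has minimax exponent $\min(w_1,w_2)$.*
- *(ii) The class $\mathcal P(\Lambda_0)$ has minimax exponent $\min(w_1,w_2,w_3)$.*
- *(iii) Suppose that $t\le2$, or that $t>2$ and $q/s\le\max\{4+2/t,\,4/(t-2)\}$. Then every class between $\mathcal P_N$ and $\mathcal P$ has minimax exponent $\min(w_1,w_2)$.*
- *(iv) On $\mathcal P$, the oracle rate $n^{-w_1}$ is attainable if $q/s<\min(2t-1,\,4+2/t)$. It is not attainable if $q/s>\min(2t-1,\,4+2/t)$.*

*Remark 4* Take $s=t=2$, the orders of smoothness used by Zhang et al. (2017). The oracle rate $n^{-2/5}$ survives for up to five ancillary variables, although $\xi$ can then be estimated only at the rate $n^{-2/9}$. For $q\ge7$, the optimal rate is the square of the first-stage rate, up to logarithms.

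As a second example, take $(s,t,q)=(1,4,10)$ and the design $\Lambda_0$. The first-stage exponent is $1/12$. The minimax exponent is $1/3$ for standard normal errors and $8/29$ when the error law is unrestricted.

*Remark 5* We do not determine the power of the logarithm in the regime $w_2$, and we do not treat $t<1$. The estimators use $s$, $t$ and $C_0$. For the full class $\mathcal P$, outside the range in (iii), we prove only the upper bound with exponent $2s/q$ and the lower bound with exponent $\min(w_2,w_3)$.

## Appendix

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the law under consideration. In the lower bounds they do not depend on $C_0$.

### A.1 Proof of Proposition 1

Consider a cube of side $b$ with $N$ independent points from the conditional law of $V$ on that cube. The basis functions are bounded, and by (C1) the expected Gram matrix has eigenvalues at least $C_0^{-2}$. By Hoeffding's inequality, the eigenvalue requirement fails with probability at most $Ce^{-cN}$.

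When the requirement holds, the fit at any point of the cube is a linear combination of the responses with weights at most $C/N$. It also reproduces polynomials of degree less than $s$. Hence, given the design points,

$$
|\text{bias}|\le Cb^s,\qquad \text{variance}\le C/N. \tag{A.1}
$$

For $\hat\xi$, every cube contains at least $cnb^q\asymp Lb^{-2s}$ points with probability tending to one. Apply Bernstein's inequality to each fitted coefficient, using (C5), and take a union bound. The stochastic error is at most $C(L/N)^{1/2}\le Cb^s$ on all cubes, with probability tending to one. ∎

### A.2 Proof of Theorem 1

Condition on $\mathcal D_0$, and suppose that $\|\hat\xi-\xi\|_\infty\le\delta_n\le\gamma h$. Then

$$
\{|\xi-x_l|\le\gamma h\}\subset S_l\subset\{|\xi-x_l|\le3\gamma h\}. \tag{A.2}
$$

By (C4), $P(V\in S_l)\ge ch$ for large $n$. With probability tending to one, each $S_l$ contains at least $cnh$ points of $\mathcal D_*$. For Method A, each cube also contains at least $N_0$ points of each $\mathcal D_d$, with probability tending to one.

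For Methods A and B, we condition on the memberships that define these events. The points in a group or cube remain independent, with the corresponding conditional law. Method C needs this conditioning only for the averages $\langle\cdot\rangle_l$.

**Lemma A.1** *For $0\le j\le\ell$ and $\|W\|_\infty\le1$, the root mean squared error of $T_{jl}[W]$ is at most $C\rho_n$, where*

$$
\rho_n=(nh)^{-1/2}+\begin{cases}(L^2/n)^{2s/q}&\text{for Method A},\\ 0&\text{for Method B},\\ (n^2h)^{-2s/(4s+q)}&\text{for Method C}.\end{cases}
$$

*Proof* The case $j=0$ and Method B involve unbiased averages of at least $cnh$ terms with bounded variance. Write $S=S_l$ and $P(S)=P(V\in S)$.

*Method A.* The fits $\tilde z_d$ are independent across cubes and across $d$, and they have a common mean function $\bar z$. By (A.1),

$$
|\bar z-z|\le Ck^{-s/q},\qquad \operatorname{Var}\tilde z_d(v)\le C/N_0 .
$$

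The mean of $T_{jl}[W]$ is $E[W\{jz\bar z^{j-1}-(j-1)\bar z^j\}\mid S]$. The expression in braces is the first-order Taylor approximation of $z^j$ at $\bar z$. Thus the bias is $O(k^{-2s/q})$.

The conditional variance given the fits has expectation at most $C/(nh)$. The conditional mean given the fits is a weighted sum of independent variables, one for each cube $\mathsf c$. The weights are $P(\mathsf c\cap S)/P(S)$, and the variables have variance at most $C/N_0$. The variance of this sum is at most $C/\{kP(S)N_0\}\le C/(nh)$.

*Method C.* Note that $n\le k\le n^2$. Put $r_\kappa=k_\kappa^{-s/q}$, so that $\|z-\zeta_\kappa\|_\infty\le Cr_\kappa$. Expand $z^j$ about $\zeta_0$ to third order, and use the identities

$$
\begin{aligned}
(z-\zeta_0)^2&=(\zeta_2-\zeta_0)(2z-\zeta_2-\zeta_0)+(z-\zeta_2)^2,\\
(z-\zeta_0)^3&=(\zeta_1-\zeta_0)^2(3z-2\zeta_1-\zeta_0)+(z-\zeta_1)^2(z+2\zeta_1-3\zeta_0).
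\end{aligned}
$$

This gives

$$
|z^j-Q_j|\le C(r_0^4+r_2^2+r_0r_1^2)\le Ck^{-2s/q},
$$

where the last step uses $k\le n^2$. Each monomial is estimated without bias, so this bounds the bias of $T_{jl}[W]$.

Since $|\Pi_\kappa(v,v')|\le Ck_\kappa1(v,v'\text{ share a cube})$, we have

$$
|\operatorname{Cov}\{\tilde\zeta_{\kappa,d}(v),\tilde\zeta_{\kappa,d}(v')\}|\le\frac Cn\{k_\kappa1(v,v'\text{ share a cube})+1\}. \tag{A.3}
$$

Consider first a monomial without $z$. Its variance is at most a constant times a sum, over nonempty sets of its factors, of the integral over $S\times S$ of the product of the bounds (A.3).

In each product, integrate the factor with the largest $k_\kappa$ over $v'$. This gives at most $C/n$. Bound every other factor by $Ck_\kappa/n$. Apart from factors $\zeta_0$, those other factors comprise at most one $\zeta_2$, or at most two $\zeta_1$. Since $k_0\asymp n$ and $(k_1/n)^2\asymp k/n$, the variance is at most $CP(S)k/n^2$.

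For a monomial containing $z$, condition on $\mathcal D_1,\dots,\mathcal D_\ell$. The conditional mean is an integral of the preceding type. The expected conditional variance is at most $Cn^{-1}P(S)\prod(1+k_\kappa/n)$, where the product runs over the factors other than $z$. This is again at most $CP(S)k/n^2$.

After division by $P(S)$, the root mean squared error is at most $C\{k/(n^2h)\}^{1/2}+Ck^{-2s/q}$. Our choice of $k$ gives the claim. ∎

**Lemma A.2** *Let $a^*\in\mathcal A$ be the vector of Taylor coefficients of $\alpha$ at $x$. If $\gamma$ is small enough, then $\max_l|\Psi_l(a^*)|\le Ch^t$, and for every $a\in\mathcal A$,*

$$
|a_0-\alpha(x)|\le C\max_l|\Psi_l(a)|+Ch^t .
$$

*Proof* On each $S_l$ we have $|z|\le Ch$. Hence $\alpha(\xi)=P_{a^*}(\xi)+O(h^t)$. Uniformly in $a$,

$$
\sum_jc_j(a,X)z^j=G\{P_a(\xi)^TX\}+O(h^{\ell+1}).
$$

Put $D=P_{a^*}-P_a$. The mean value theorem gives

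$$
\Psi_l(a)=E\{\bar g\,XX^TD(\xi)\mid V\in S_l\}+O(h^t),
$$

where the random factor $\bar g$ lies between two positive constants. Taking $a=a^*$ proves the first claim.

Let $\Delta=\max_l|D(x_l)|$. Lagrange interpolation and (A.2) give $|D(x)|\le C\Delta$, and $|D(\xi)-D(x_l)|\le C\gamma\Delta$ on $S_l$. These constants do not depend on $\gamma\le1$. By (C1), the eigenvalues of $E(\bar gXX^T\mid V\in S_l)$ are bounded below. Therefore

$$
\max_l|\Psi_l(a)|\ge(c-C\gamma)\Delta-Ch^t .
$$

Take $\gamma\le c/(2C)$, and note that $D(x)=\alpha(x)-a_0$. ∎

We now finish the proof of the theorem. The weights $Xc_j(a,X)$ are smooth in $a$, with derivatives bounded on $\mathcal A$, and $T_{jl}$ is linear. So Lemma A.1 bounds the mean square of each $a$-derivative of $\hat\Psi_l-\Psi_l$.

By the Sobolev inequality on $\mathcal A$, the supremum of a function is bounded by the $L^2$ norms of finitely many of its derivatives. Hence

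$$
\max_l\sup_a|\hat\Psi_l(a)-\Psi_l(a)|=O_P(\rho_n).
$$

The definition of $\hat a$ and Lemma A.2 now give $\hat\alpha(x)-\alpha(x)=O_P(h^t+\rho_n)$.

Finally, $(nh)^{-1/2}\le h^t$ when $h\ge n^{-1/(2t+1)}$. Likewise, $(n^2h)^{-2s/(4s+q)}\le h^t$ when $h\ge n^{-w_3/t}$. The stated rates follow. ∎

### A.3 Preliminaries for the lower bounds

By translation, take $x=0$. We use coefficient functions of the form

$$
\alpha=\big(g\{G(0)+m\},0,\dots,0\big)^T,
$$

where $m$ has small sup norm and bounded $\|m\|_t$. Then $\|\alpha\|_t$ is bounded and $E(Y\mid V,X)=G(0)+m\{\xi(V)\}$. The covariate $X$ is independent of everything else and may be ignored.

We use Le Cam's method (Tsybakov 2009, Chap. 2). Suppose that two priors on the class fix values of $m(0)$ that differ by $r_n$. If their mixtures are at total variation distance at most $1/2$, then $r_n$ is a lower rate.

Two tools verify the conditions on $\xi$. First, let $\tau=b^s\le1$. A function whose derivatives of order $j\le\lceil s\rceil$ are $O(\tau b^{-j})$ has bounded norm $\|\cdot\|_s$. Second, the next lemma shows that adding a fixed sine wave preserves (C4) under all our perturbations.

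**Lemma A.3** *Let $f$ be $\lambda$-Lipschitz on a segment $J$, with $f(J)\supset[y-6\tau,y+6\tau]$. Let $|u|\le\tau$, and let $u$ be $C\tau/b$-Lipschitz. Put*

$$
F(v)=f(v)+4\tau\sin(2\pi v/b)+u(v).
$$

*Then, for $0<r\le\tau$, the set $\{v\in J:|F(v)-y|<r\}$ has length at least $cr/\lambda$.*

*Proof* The function $F$ has Lipschitz constant at most $\lambda+C\tau/b$.

Suppose first that $\tau/b\le2\lambda$. Then this constant is $O(\lambda)$. Since $F$ takes values at most $y-\tau$ and at least $y+\tau$, the claim follows.

Otherwise, $J$ contains a segment of length $\tau/\lambda$ on which $|f-y|\le\tau$. This segment contains at least $\tau/(2\lambda b)$ disjoint periods of the sine. In each period, $F$ takes values at most $y-2\tau$ and at least $y+2\tau$. Each period therefore contributes length at least $crb/\tau$. ∎

### A.4 Proof of Theorem 2

For the term $n^{-w_1}$, take $\xi(v)=v_1-1/2$. Fix $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi(0)=1$. Compare $m=0$ with $m(y)=h^t\phi(y/h)$, where $h=cn^{-1/(2t+1)}$. The Kullback–Leibler divergence is $O(nh^{2t+1})$, which is small for small $c$.

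We turn to the second term. Call a quantity *negligible* if it is $O(n^{-M})$ for every $M$. For signed measures, $\|\cdot\|$ denotes the total variation norm.

*Step 1: the priors.* Put

$$
K=\lceil(nL^2)^{1/(2s+q)}\rceil,\quad b=1/K,\quad \tau=b^s,\quad \sigma=\tau/L,\quad h=\sigma/L^2 .
$$

Partition $[0,1]^q$ into $k=K^q$ cubes of side $b$, and let $N=n/k$. Then $N\tau^2\le L^{-2}$, the quantity $N$ grows polynomially in $n$, and $h^t\ge cn^{-w_2}L^{-4t}$.

Choose $\psi\in C_c^\infty((-1,1)^q)$ with $\psi\ge0$ and $\sum_{j\in\mathbb Z^q}\psi(v-j)=1$. Define

$$
\xi_Z(v)=v_1-\tfrac12+4\tau\sin(2\pi v_1/b)+\sum_{j\in\{0,\dots,K\}^q}Z_j\psi(v/b-j),
$$

$$
m_\theta(y)=h^t\cos(y/h+\theta).
$$

The $Z_j$ are independent $N(0,\sigma^2)$ variables, each conditioned on $|Z_j|\le\tau$. On any cube, $\xi_Z$ depends only on the $Z_j$ at the $2^q$ vertices of that cube.

Condition (C3) holds. Lemma A.3, applied along every line in direction $v_1$, gives the bound in (C4) on all of $[-1/4,1/4]$. Since $m_0(0)-m_\pi(0)=2h^t$, it suffices to show that the mixtures $P^0$ and $P^\pi$ for $\theta=0$ and $\theta=\pi$ satisfy $\|P^0-P^\pi\|\to0$.

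Condition on $V_1,\dots,V_n$. Except on an event of negligible probability, every cube contains at most $2N$ points. We work with such a design from now on.

*Step 2: decomposition into clusters.* Let $P_{\mathsf c}^{Z,\theta}$ be the law of the pairs $(\eta_i,Y_i)$ in cube $\mathsf c$. Let $Q_{\mathsf c}$ be their law when $Z=0$ and $m\equiv0$. With $\varpi=(2e3^q)^{-1}$, define a signed measure of total mass one by

$$
R_{\mathsf c}^{Z,\theta}=\varpi^{-1}\{P_{\mathsf c}^{Z,\theta}-(1-\varpi)Q_{\mathsf c}\}.
$$

For every real $Z$, we have $\|R_{\mathsf c}^{Z,\theta}\|\le2/\varpi$.

Now suppose that all $|Z_j|\le\tau$. Put $d_i=\xi_Z(V_i)-\xi_0(V_i)$ and $m_i=m_\theta\{\xi_Z(V_i)\}$. Then $|d_i|\le\tau$. Because $t\ge1$, we also have $|m_i|\le h^t\le\tau$.

Under $Q_{\mathsf c}$, the log likelihood ratio of $P_{\mathsf c}^{Z,\theta}$ is at least

$$
\sum_i(d_ie_i+m_i\varepsilon_i)-C\sum_i(d_i^2+m_i^2).
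$$

Here the $e_i$ are standard normal. The $\varepsilon_i$ are standard normal for a normal response, and uniform on $\{\pm2\}$ for a two-valued response. All these variables are independent.

The first sum is sub-Gaussian with variance proxy $O(N\tau^2)=O(L^{-2})$, and the second is $O(L^{-2})$. So the likelihood ratio falls below $1-\varpi$ with $Q_{\mathsf c}$-probability at most $e^{-cL^2}$. This bounds the negative part of $\varpi R_{\mathsf c}^{Z,\theta}$. Consequently,

$$
\|R_{\mathsf c}^{Z,\theta}\|\le1+\epsilon_n,\qquad\text{with }\epsilon_n\text{ negligible}. \tag{A.4}
$$

Let $\mathcal O$ be a random set that includes each cube independently with probability $\varpi$. Its *clusters* are its connected components, where two cubes are adjacent if they share a vertex.

Expand the product of the measures $P_{\mathsf c}=(1-\varpi)Q_{\mathsf c}+\varpi R_{\mathsf c}$, and integrate over $Z$. Distinct clusters involve disjoint sets of the $Z_j$. Therefore

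$$
P^\theta=E_{\mathcal O}\Big[\bigotimes_{\mathsf c\notin\mathcal O}Q_{\mathsf c}\otimes\bigotimes_{\Gamma}M_\Gamma(\theta)\Big],\qquad 
M_\Gamma(\theta)=E_Z\bigotimes_{\mathsf c\in\Gamma}R_{\mathsf c}^{Z,\theta},
$$

where $\Gamma$ runs over the clusters.

Put $H=\lceil L^{3/2}\rceil$. At most $(e3^q)^H$ connected sets of $H$ cubes contain a given cube. Hence a cluster with more than $H$ cubes exists with probability at most $k2^{-H}$. By (A.4) and telescoping over the clusters,

$$
\|P^0-P^\pi\|\le(1+\epsilon_n)^k\Big\{2k2^{-H}+k\max_{|\Gamma|\le H}\|M_\Gamma(0)-M_\Gamma(\pi)\|\Big\}. \tag{A.5}
$$

*Step 3: a small cluster does not detect the phase.* Fix $\Gamma$ with $|\Gamma|\le H$. It involves at most $2^qH$ of the $Z_j$. Define $\tilde M(\theta)$ like $M_\Gamma(\theta)$, but with these variables untruncated. Then

$$
\|\tilde M(\theta)-M_\Gamma(\theta)\|\le C(2/\varpi)^H2^qHe^{-L^2/2},
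$$

which is negligible.

Write $P_{\mathsf c}^{Z,\theta}=\mathcal N_{\mathsf c}^{Z}\otimes\mathcal B_{\mathsf c}^{Z,\theta}$, where the factors are the laws of the $\eta_i$ and of the $Y_i$. The translates of $\psi$ sum to one. So adding $h\theta$ to every $Z_j$ adds $h\theta$ to $\xi_Z$ on $\Gamma$. It follows that $\mathcal B_{\mathsf c}^{Z,\theta}=\mathcal B_{\mathsf c}^{Z+h\theta,0}$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. A change of variables gives

$$
\tilde M(\theta)=\int\prod_j\varphi_\sigma(Z_j-h\theta)\bigotimes_{\mathsf c\in\Gamma}\frac{\mathcal N_{\mathsf c}^{Z-h\theta}\otimes\mathcal B_{\mathsf c}^{Z,0}-(1-\varpi)Q_{\mathsf c}}{\varpi}\,dZ .
$$

In this formula, $\theta$ occurs only in the means of normal densities. A normal density with variance $v$ and complex mean $\mu$ has $L^1$ norm $\exp\{(\operatorname{Im}\mu)^2/(2v)\}$.

Thus, for every measurable function $F$ of the data with $|F|\le1$, the function $\Phi(\theta)=\int F\,d\tilde M(\theta)$ is entire. If $|\operatorname{Im}\theta|\le L^2$, then $h|\operatorname{Im}\theta|\le\sigma$, and so

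$$
|\Phi(\theta)|\le(2/\varpi)^H\exp(2^{q-1}H+HN\sigma^2)\le C^H .
$$

By its original definition, $\Phi$ has period $2\pi$. Shifting the contour to $\operatorname{Im}\theta=\pm L^2$ bounds its $j$th Fourier coefficient by $C^He^{-|j|L^2}$. For large $n$, therefore,

$$
|\Phi(0)-\Phi(\pi)|\le8C^He^{-L^2}.
$$

This is negligible, uniformly in $F$ and $\Gamma$. Since $k\le n$, the right side of (A.5) tends to zero. ∎

### A.5 Proof of Theorem 3

The inequality $w_3<w_1$ means that $q/s>4+2/t$. If also $t\le2$, then

$$
\frac1{w_2}-\frac1{w_3}=\frac3{2t}-1+\frac qs\Big(\frac1t-\frac14\Big)>0 .
$$

So the hypothesis implies $q>4s$ and $t>2$.

*Step 1: the priors.* For a small constant $c_1$, put

$$
b=c_1n^{-w_3/(2s)},\qquad \tau=b^s,\qquad h=\tau^{2/t}.
$$

Then $\tau=o(h)$ and

$$
n^2h\tau^4b^q=c_1^{4s/w_3},\qquad nb^q\to0 . \tag{A.6}
$$

The second relation holds because $nh\tau^4\asymp n^{1-w_3/w_1}\to\infty$.

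If $t\ge2s$, let $f(v)=v_1-1/2$. Otherwise, let $f(v)=|v|^q-2h$, whose norm $\|f\|_s$ is bounded because $s<q$. Put

$$
\xi_0(v)=f(v)+4\tau\sin(2\pi v_1/b),\qquad B=\{v:|\xi_0(v)|<h\}.
$$

The set $B$ has volume $O(h)$. On $B$, the derivatives of $\xi_0/h$ of order $j\ge1$ are $O(b^{-j})$. For the first choice of $f$, this follows from $h\ge b$. For the second, it follows from $|v|\asymp h^{1/q}\ge b$ on $B$.

Choose $\chi\in C_c^\infty((-1,1)^q)$ with $\sum_{j\in\mathbb Z^q}\chi(v-j)^2=1$. Let the $Z_j$ be independent uniform signs, and take $\phi$ as in Sect. A.4. Define

$$
u_Z(v)=2^{-q}\tau\,\phi\{\xi_0(v)/h\}\sum_jZ_j\chi(v/b-j).
$$

Then $|u_Z|\le\tau$, and its derivatives of order $j$ are $O(\tau b^{-j})$.

For a small constant $c_2$, the two hypotheses are

$$
\begin{aligned}
H_0:&\quad \xi=\xi_0, && m(y)=c_2\{y^2+4^{-q}\tau^2\phi(y/h)^2\},\\
H_1:&\quad \xi=\xi_0+u_Z, && m(y)=c_2y^2 .
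\end{aligned}
$$

In both cases, $m$ is cut off smoothly outside a fixed interval $[-D,D]$ that contains the range of $\xi$. Condition (C3) holds because $\tau^2=h^t$. The two values of $m(0)$ differ by a constant multiple of $n^{-w_3}$.

For the first choice of $f$, Condition (C4) follows from Lemma A.3 as before. For the second, fix a small $y\ge0$ and put $R=(y+2h)^{1/q}$. Consider the lines with $|(v_2,\dots,v_q)|\le R/2$ and $0\le v_1\le2R$.

On each such line, $f$ is $CR^{q-1}$-Lipschitz, and its range contains $[y-h,y+h]$. The set of these lines has measure at least $cR^{q-1}$. Lemma A.3 gives $P\{|\xi(V)-y|<r\}\ge cr$ for $r\le\tau$, and (C4) follows.

Finally, let $\eta=4D\varepsilon$ and $Y=G(0)+\varepsilon'/2$. Given $V=v$, the signs $(\varepsilon,\varepsilon')$ have probabilities

$$
\frac14\Big[1+\varepsilon\frac{\xi(v)}{4D}+2\varepsilon'm\{\xi(v)\}\Big]. \tag{A.7}
$$

These are at least $1/8$ when $c_2$ is small. Conditions (2), (3) and (C5) hold.

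*Step 2: the distance between the mixtures.* We have $Eu_Z=0$ and $Eu_Z^2=4^{-q}\tau^2\phi(\xi_0/h)^2$. Hence the prior means of $\xi(v)$ and of $m\{\xi(v)\}$ under $H_1$ equal their values under $H_0$.

The probabilities (A.7) are affine in these two quantities. So the likelihood ratio of observation $i$, given $Z$, has the form $1+\Delta_i(Z)$, where $E_Z\Delta_i=0$ and $|\Delta_i|\le C\tau$. If $V_i\notin B$, then $\Delta_i=0$.

Condition on the design. Join two points of $B$ if their sup-norm distance is less than $2b$. Distinct components of this graph involve disjoint sets of signs, so they are independent under both hypotheses.

A single point has the same law under the two hypotheses. For a component with $j\ge2$ points, the linear terms have mean zero, and therefore

$$
\Big|E_Z\prod_i(1+\Delta_i)-1\Big|\le C^j\tau^2 .
$$

Such a component contributes at most $C^{2j}\tau^4$ to the squared Hellinger distance.

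By counting spanning trees, the expected number of components of size $j$ is at most

$$
\binom nj j^{\,j-2}\,Ch\,(4b)^{q(j-1)}\le Cnh\,(Cnb^q)^{j-1}.
$$

Sum over $j\ge2$ and use $nb^q\to0$. The squared Hellinger distance between the mixtures is at most $Cn^2h\tau^4b^q$. By (A.6), this is as small as we wish when $c_1$ is small. ∎

### A.6 Proof of Corollary 1

Part (i) follows from Theorems 1(b) and 2. Part (ii) follows from Theorems 1(c), 2 and 3.

For (iii), note that $2s/q\ge w_1$ exactly when $q/s\le4+2/t$. Also, $2s/q\ge w_2$ exactly when $(t-2)q/s\le4$. Now apply Theorems 1(a) and 2.

For (iv), note that $w_2>w_1$ exactly when $q/s<2t-1$. Under the first inequality in (iv), the last two terms of Theorem 1(a) are therefore $o(n^{-w_1})$. Under the reverse inequality, $\min(w_2,w_3)<w_1$, and Theorem 2 or Theorem 3 gives a polynomially slower lower rate. ∎
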